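\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Imb}{\operatorname{Imb}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Partially Observed Continuous Curves: The Case of Unknown Self-Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional data are studied whose visibility at a time point depends on their own, possibly hidden, value at that point. Each curve is seen where its graph lies in an unobserved random open set, which is independent of the curve and has an unknown distribution. For random vectors, such self-censoring destroys identification in general. For continuous curves it is shown not to. If the visible parts are recorded exactly, every curve is seen somewhere, and any finitely many points of a curve have a positive chance of being seen together, then the data determine the entire law of the curves. No instrument, completeness condition, parametric model, complete curve or commonly observed point is needed. For continuously differentiable curves, mean and covariance estimators with pointwise mean squared error of the optimal order $1/n$ are constructed. They require smooth observation probabilities, moment and intensity bounds, and reference times at which either the missingness is uninformative or the values have maximal correlation below one with the values of interest. Finally, if all curves are seen at the initial time, a tuning-free algorithm estimates the marginal distribution functions at the uniform rate $n^{-1/2}$, given smooth rank curves and bounds on the observation probabilities and on the entries and exits.
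\end{abstract}

\newpage

\section{Introduction}\label{sec:int}
Many functional data sets consist of curves $X_i$ that are recorded only on individual subsets $D_i$ of their common domain. Methods for such data cover classification \citep{DH13}, principal components \citep{Kra15}, covariance recovery \citep{DP19} and reconstruction \citep{KL20}. They rest on the Missing-Completely-At-Random (MCAR) assumption, under which $D_i$ and $X_i$ are independent.

Much less is known without this assumption. \citet{LR19} let the missingness depend on the level, or on a polynomial component, of a curve. In their model a derivative of the curve is still MCAR, and they integrate its mean, starting from a point at which all curves are observed. \citet{OHKL25} develop tests of the MCAR assumption. \citet{AHO26} estimate Gauss--Markov models under dropout that depends on earlier recorded values and is therefore missing at random.

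These works do not provide estimators for a basic kind of informative missingness, in which a value goes missing because of what it is. A sensor may saturate at an unknown, fluctuating level, or a moving object may be lost in some regions more often than in others. This is called self-censoring. It is a standard obstruction to identification in multivariate data \citep{NBS20,MP21}. Known remedies add a normal model \citep{Bro90} or use other variables as shadow variables \citep{DHa10,Dia26}. The result closest to ours is that of \citet{LMST23}. They identify the law of a self-censored vector if complete cases have positive probability and the conditional law of each coordinate, given the others, is complete. Their identifying equation is ill-posed, and their estimators use parametric working models.

\citet{LR19} argue that functional data admit a class of missing data procedures with no multivariate counterpart. We show that this idea reaches as far as self-censoring with an unknown mechanism, where no derivative of the curve needs to be MCAR. We model self-censoring by a random open set, independent of the curve, through which the graph is seen. There are three results.

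First, continuity takes the place of completeness. Suppose that every curve is seen somewhere and that any $m$ points of a curve can be seen together. Then all $m$-dimensional distributions of a continuous random function are identified (Theorem \ref{th:id}). Apart from continuity, the law of the curves is unrestricted. The result extends to vector-valued random fields (Theorem \ref{th:gen}) and fails if a single jump is allowed.

Second, the parametric rate is attainable. For continuously differentiable curves we estimate $\mu(t)$ and $\sigma(s,t)$, the mean and the covariance, with mean squared error $O(1/n)$ (Theorem \ref{th:rate}). Here the log observation probability must be smooth, and moment and intensity bounds must hold. We also need reference times at which either the missingness is uninformative or the values have maximal correlation below one with the values of interest. A shadow variable has to be sufficiently dependent on the missing value, whereas the last condition only excludes perfect dependence. The values of the curves need not have densities.

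Third, suppose that all curves are seen at the initial time. Then it suffices to follow order statistics and to count the curves that appear and disappear below them. This estimates all marginal distribution functions at the rate $n^{-1/2}$, uniformly in time, if the rank curves are smooth, the observation probabilities are bounded below, and the entries and exits satisfy moment and intensity bounds (Theorem \ref{th:rank}).

Several ingredients are borrowed. Comparing losses in forward time with losses in reversed time is the idea behind the growth rate estimator of \citet{Pra96} for capture--recapture data. Lemma \ref{lem:ratio} adapts the classical proof that a predictable martingale of finite variation is constant. Trivial intersections of $\sigma$-fields play a role similar to ours in Gibbs sampling \citep{BPR08}. Our pilot estimator resembles score matching \citep{Hyv05}, and its correction follows the balancing principle of \citet{HW21}. The identity between the slope of a quantile curve and a conditional mean slope appears in \citet{HM07}, and \citet{DM18} build quantile trajectories from local levels and slopes.

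Like \citet{LR19}, we assume that the visible parts of the curves are recorded continuously and without noise. Our results do not cover sparse or noisy measurements.

Section \ref{sec:met} contains the model, the identification theorem, the estimators and generalizations. Section \ref{sec:pra} describes the order statistic algorithm. All proofs are in Appendix \ref{sec:app}.

\section{Methodology}\label{sec:met}
\subsection{General Setup}
Let $X$ be a random continuous function on $[0,1]$, observed on a random set $D$, and put $O(t)=\one\{t\in D\}$. The data are i.i.d.\ copies of the record $(D,X|_D)$. We study the following Self-censoring (S) violation of the MCAR assumption:
\begin{itemize}
\item[(S)] $D=\{t:(t,X(t))\in A\}$, where $A$ is a random relatively open subset of $[0,1]\times\R$ that is independent of $X$.
\end{itemize}
A random open set is the complement of a random closed set \citep{Mol17}. We call $A$ the mask. It is not observed and its law is unknown. A mask of the form $D\times\R$ gives MCAR. The mask $\{(t,x):x<\Xi(t)\}$, with a continuous random function $\Xi$, hides whatever exceeds a random threshold. Masks may also have infinitely many holes of arbitrary shape and dependence. Violation (S) and Violation (V) of \citet{LR19} are not nested.

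For a compact $K\subset[0,1]$ and a continuous function $x$, let
\[
\pi_K(x)=\Prob\big((t,x(t))\in A\text{ for all }t\in K\big).
\]
Then $\Prob(K\subset D\mid X)=\pi_K(X)$ depends only on $X|_K$. The functional missing-at-random condition \citep{OHKL25} asks this of the event $D\subset K$ instead, and it generally fails under (S). Let $\cF_K$ be the $\sigma$-field on the path space generated by the values on $K$. The law of the record is defined on the $\sigma$-field generated by the events $\{K\subset D,\,X\in E\}$ with $K$ compact and $E\in\cF_K$. Their probabilities are
\begin{equation}\label{eq:obs}
\Prob(K\subset D,\ X\in E)=\E[\pi_K(X)\one_E(X)].
\end{equation}

Under (S), the average of the values observed at $t$ converges to $\E[\pi_{\{t\}}(X)X(t)]/\E[\pi_{\{t\}}(X)]$. The average of the observed derivatives is distorted by the same weight, so integrating it does not remove the bias. Equation \eqref{eq:obs} shows the difficulty: the data give the product of an unknown weight and an unknown law.

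\subsection{Identification}
We use the following positivity condition of order $m\ge1$:
\begin{itemize}
\item[(P$_m$)] Almost surely, $\pi_I(X)>0$ for all sets $I$ of at most $m$ time points.
\end{itemize}
It holds if any $m$ points of $[0,1]\times\R$ lie in $A$ with positive probability. No uniform lower bound is required, and the observed fragments may all be short.

\begin{theorem}\label{th:id}
Let $X$ and $\widetilde X$ have continuous paths. Let $(X,A)$ and $(\widetilde X,\widetilde A)$ both satisfy {\rm(S)} and {\rm(P$_m$)}, and let their records have the same law. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $D\neq\emptyset$ almost surely;
\item[\rm(b)] the intersection over $t$ of the completed $\sigma$-fields generated by $X(t)$ is trivial.
\end{itemize}
Then $(X(t_1),\dots,X(t_m))$ and $(\widetilde X(t_1),\dots,\widetilde X(t_m))$ have the same law for all $t_1,\dots,t_m$.
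\end{theorem}

Thus, under (a) or (b) and whenever the moments exist, (P$_1$) identifies the mean function and (P$_2$) identifies the covariance function. If (P$_m$) holds for every $m$, the law of $X$ is identified. Condition (a) says that every curve is seen somewhere. Condition (b) allows empty records. For a Gaussian process it holds as soon as one pair $(X(s),X(t))$ is nondegenerate.

The reason is as follows. Start at a time $s$ at which a curve is visible, and follow it to the right. By continuity, its value at the moment of disappearance is known. The disappearance is therefore governed by observed quantities, and the data determine $\pi_{[s,t]}/\pi_{\{s\}}$. Following the curves to the left from $t$ determines $\pi_{[s,t]}/\pi_{\{t\}}$ in the same way. Division gives $\pi_{\{t\}}/\pi_{\{s\}}$. The weights are then known up to one factor per curve, and either (a) or (b) fixes that factor.

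None of the three requirements can simply be dropped.
\begin{itemize}
\item \emph{Continuity.} Let $X(t)=\xi\one\{t\ge1/2\}$ with $\xi\in\{1,2\}$. Let the mask omit $[1/2,1]\times\{j\}$ with probability $1-p_j<1$, independently for $j=1,2$. Then (a), (b) and all (P$_m$) hold, but the data determine only the products $p_j\Prob(\xi=j)$.
\item \emph{Condition {\rm(a)} or {\rm(b)}.} The same ambiguity arises for the continuous curves $X\equiv\xi$ and the holes $[0,1]\times\{j\}$.
\item \emph{Positivity.} Curves can be altered inside a deterministic hole without changing the data.
\end{itemize}

\subsection{Entry--Exit Estimators}\label{ssec:est}
Now let $X$ be continuously differentiable. We estimate
\[
\gamma=\E\, g(X(t_1),\dots,X(t_k))
\]
for a given measurable function $g$. The mean needs $k=1$ and the covariance needs $k\le2$. Choose reference times $s_1,\dots,s_k$, and for $r\in[0,1]$ put $\tau_j(r)=(1-r)s_j+rt_j$ and
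\begin{gather*}
Y(r)=\big(X(\tau_j(r))\big)_{j\le k},\qquad U(r)=\prod_{j\le k}O(\tau_j(r)),\\
\theta(r,y)=\log\Prob\big((\tau_j(r),y_j)\in A\text{ for all }j\le k\big).
\end{gather*}
For a function $v$ on $[0,1]\times\R^k$, write $v[r]=v(r,Y(r))$, and let $\dot v=\partial_rv+Y'\cdot\nabla_yv$ be the derivative of $r\mapsto v[r]$. We abbreviate $g(Y(1))$ to $g$. Violation (S) gives $\E[U(r)\mid Y]=e^{\theta[r]}$.

Assume that $U$ is piecewise constant with finitely many pieces. Let $dU$ be its distributional derivative on $(0,1)$. It has mass $+1$ at each entry into view and $-1$ at each exit. Let $N$ be the number of these switches. Given $Y$, the expectation of $dU$ is the derivative of $e^{\theta[r]}$. Hence, under the conditions below,
\begin{equation}\label{eq:key}
\E\int f\,dU=\E\int f\,U\,\dot\theta\,dr
\end{equation}
for all $f=f(r,Y)$ for which both sides converge absolutely. If $f$ is a function of $(r,Y(r),Y'(r))$, both integrals involve only observed values and slopes, because those at a switch are limits from the visible side. So \eqref{eq:key} is a linear estimating equation for $\theta$.

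Fix a constant $L>1$, let $|g(y)|\le Le^{L|y|}$, and assume:
\begin{itemize}
\item[(A1)] $|\theta(0,0)|\le L$, and the partial derivatives of $\theta$ of orders $1,\dots,k+3$ are continuous and bounded by $L$.
\item[(A2)] There is a random variable $W\ge1+N+\exp(\sup|Y|)+\sup|Y'|$ such that $(\E W^q)^{1/q}\le e^{Lq}$ for all $q\ge1$, and $\E\int f\,|dU|\le\E[W\int f\,dr]$ for all nonnegative measurable functions $f$ of $(r,Y(r),Y'(r))$.
\item[(A3)] It is known that (i) $\theta(0,\cdot)$ is constant, or it is known that (ii) the maximal correlation between $Y(0)$ and $Y(1)$ is at most $1-1/L$.
\end{itemize}
The maximal correlation is the supremum of the correlations between square integrable functions of the two vectors. Condition (A1) allows observation probabilities that tend to zero as in a logistic model. Condition (A2) allows Gaussian curves. Case (i) of (A3) holds if all curves are observed at the reference times. Case (ii) needs no such times.

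For an example, let $X$ be a Gaussian trigonometric polynomial of period one, and let $\Xi$ be an independent stationary one. With probability $1/2$, hide all values with $X(t)\ge\Xi(t)$. Independently, hide a closed time interval of length $1/4$, placed uniformly modulo one. No curve is complete, and the missingness is informative at every time. Take $k\le2$ and a common shift $t_j-s_j$, and suppose that the Gaussian vectors $(\Xi(t_j))_j$ and $(Y(0),Y(1))$ are nondegenerate. Then $\theta(r,y)$ is a constant plus $\log\{1+\Prob(\Xi(t_j)>y_j\text{ for all }j)\}$, which gives (A1). The number $N$ is bounded, and Rice's formula gives (A2). Finally, (A3)(ii) holds because the maximal correlation of Gaussian vectors is their largest canonical correlation.

To define the estimator, split a sample of size $3n$ into three equal parts, with empirical averages $P_1,P_2,P_3$. Put
\[
h=n^{-1/(2k+3)},\qquad \delta^2=h^{k+2},\qquad M=\exp\{(\log n)^{2/3}\}.
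\]
Let $\cV$ be the space of functions on $[0,1]\times\R^k$ spanned by the constants and by those tensor product B-splines of degree $k+2$, with knots $h\mathbb Z$, whose support meets $[0,1]\times[-3\log n,3\log n]^k$. In case (i), keep only the subspace on which $v(0,\cdot)$ is constant. Let $\lip{v}=|v(0,0)|+\sup|\nabla v|$, and let $\clip_b$ be the projection onto $[-b,b]$. For a constant $B$, define
\[
\Theta=\{v\in\cV:\lip{v}\le B\},\qquad
\Psi=\{\clip_M(\dot\varphi^{1/7}):\varphi\in\cV,\ \lip{\varphi}\le n^2\},
\]
where the real seventh root is used. Finally, put $w_v=U(1)e^{-v[1]}$ and $Q(v)=\int U\dot v^2dr+U(1)v[1]^2$.

\begin{definition}[Entry--exit estimator]\label{def:est}
First, let $\widehat\theta$ minimize
\[
P_1\Big[\int U\dot v^2dr-2\int\dot v\,dU\Big]+(P_1w_v-1)^2
\]
over $v\in\Theta$, and put $\widehat w=w_{\widehat\theta}$ and $\widetilde\gamma=\clip_B(P_1[\widehat wg])$. Second, among all $\psi\in\Psi$ with $P_2\int U\psi^8dr\le B$, let $\widehat\psi$ minimize the imbalance
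\[
\Imb(\psi)=\sup_{v\in2\Theta}\frac{\big|P_2\big[\widehat w\,(g-\widetilde\gamma)\,v[1]-\int U\psi\,\dot v\,dr\big]\big|}{\{P_2Q(v)\}^{1/2}+\delta}.
\]
Third, put $\widehat\gamma=P_3\xi$, where
\[
\xi=\widetilde\gamma+\widehat w\,(g-\widetilde\gamma)-\int\widehat\psi\,\big(dU-U\dot{\widehat\theta}\,dr\big).
\]
\end{definition}

Both criteria are continuous on nonempty compact parameter sets, so measurable minimizers exist. The first step fits \eqref{eq:key} by least squares and reweights the observed values. The other two steps use the entries and exits again, to cancel the first-order error of the weights.

\begin{theorem}\label{th:rate}
For every $k$ and $L$ there is a $B_0$ with the following property. For $B\ge B_0$ and $n\ge3$, every model with continuously differentiable curves that satisfies {\rm(S)} and {\rm(A1)--(A3)} obeys
\[
\E(\widehat\gamma-\gamma)^2\le C/n,
\]
where $C$ depends only on $k$, $L$ and $B$. Moreover, let $\widehat s^{\,2}=P_3(\xi-\widehat\gamma)^2$, and let $z$ be the standard normal $(1-\alpha/2)$-quantile. The interval $\widehat\gamma\pm(z\widehat s+1/\log n)/\sqrt n$ has asymptotic coverage at least $1-\alpha$, uniformly over these models.
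\end{theorem}

The choice $g(y)=y$ estimates $\mu(t)$. The choice $g(y_1,y_2)=y_1y_2$, or $g(y)=y^2$ if $s=t$, estimates $\E[X(s)X(t)]$. Subtracting the product of the two mean estimates, clipped to $[-B,B]$, estimates $\sigma(s,t)$ with mean squared error $O(1/n)$, provided the assumptions hold for each of the three targets. The order $1/n$ is optimal, since the class contains fully observed Gaussian models.

The result is pointwise in $(s,t)$, and $L$ may deteriorate near the diagonal. We do not claim that the smoothness order in (A1) is minimal or that the two minimizations are computationally cheap.

\subsection{Generalizations}\label{ssec:gen}
The identification argument does not need a time order or scalar values.

\begin{theorem}\label{th:gen}
Theorem \ref{th:id} remains true for continuous random fields $X:\cT\to\R^p$ on a cube $\cT=[0,1]^d$, with relatively open masks $A\subset\cT\times\R^p$.
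\end{theorem}

This covers images and surfaces whose occlusion depends on their local values. It also covers a $J$ times continuously differentiable curve whose visibility depends on $(X,X',\dots,X^{(J)})(t)$: apply the theorem to that vector. Under (a), recorded covariates can be appended as constant coordinates, so the mechanism may depend on them too.

\section{A Practical Approach without Tuning Parameters}\label{sec:pra}
We return to real curves on $[0,1]$ and suppose, as \citet{LR19} do, that all curves are seen at the start. The marginal distribution functions $F(t,x)=\Prob(X(t)\le x)$ then have a much simpler estimator.

On average, a quantile curve is crossed upwards as often as downwards. Under (S), a curve crossing upwards and a curve crossing downwards at the same point are equally likely to be seen. The balance therefore also holds among the visible curves. So the expected number of visible curves below a quantile curve changes only through entries and exits. Algorithm \ref{alg:rank} imposes this rule on a sample of size $n$.

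We assume that $O$ is piecewise constant with finitely many pieces. We use the version that is right-continuous on $[0,1)$ and left-continuous at $1$. At the finitely many points that this may add to $D$, the curve is known by continuity.

\begin{algorithm}[!ht]
\caption{Entry--Exit Estimator of the Marginal Distributions.}\label{alg:rank}
\begin{algorithmic}[1]
\For{$j=1,\dots,n$}
\State Start at $t=0$ with the counter $\kappa=j$ and let $t$ increase.
\State Let $q_j(t)$ be the $\kappa$-th smallest value visible at $t$, or $-\infty$ if $\kappa=0$.
\State When a curve enters at $t$ with a value $\le q_j(t-)$, increase $\kappa$ by one.
\State When a curve exits at $t$ with a value $\le q_j(t-)$, decrease $\kappa$ by one.
\EndFor
\State \textbf{return} $\widehat F(t,x)=n^{-1}\#\{j:q_j(t)\le x\}$.
\end{algorithmic}
\end{algorithm}

Let $Z(t)=F(t,X(t))$ be the rank curve, and assume for some $L\ge1$:
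\begin{itemize}
\item[(B1)] $O(0)=1$ and, for every $t$, $\Prob(O(t)=1\mid X)\ge1/L$ almost surely.
\item[(B2)] Each $F(t,\cdot)$ is continuous, and strictly increasing on an interval that contains all values of $X(t)$. The rank curves are continuously differentiable, with $\E\sup|Z'|\le L$.
\item[(B3)] The number $N$ of switches of $O$ satisfies $\E N^3\le L$. The expected number of switches with $(t,Z(t))$ in a Borel set is at most $L$ times the area of that set.
\end{itemize}

\begin{theorem}\label{th:rank}
Under {\rm(S)} and {\rm(B1)--(B3)},
\[
\E\sup_{t,x}|\widehat F(t,x)-F(t,x)|\le C/\sqrt n,
\]
where $C$ depends only on $L$. If $X$ takes values in $[a,b]$, then $\widehat\mu(t)=b-\int_a^b\widehat F(t,x)dx$ satisfies $\E\sup_t|\widehat\mu(t)-\mu(t)|\le C(b-a)/\sqrt n$.
\end{theorem}

The algorithm computes no derivatives, does no smoothing and does not estimate the mechanism. It does not use $L$. The constant given by our proof is exponential in $L^2$.

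\appendix
\section{Appendix}\label{sec:app}

\subsection{Identification}
We work in the setting of Theorem \ref{th:gen}. Let $P$ and $\widetilde P$ be the laws of $X$ and $\widetilde X$ on the path space, with expectations $\E$ and $\widetilde\E$. By \eqref{eq:obs},
\begin{equation}\label{eq:same}
\pi_K\,dP=\widetilde\pi_K\,d\widetilde P\quad\text{on }\cF_K,\text{ for every compact }K\subset\cT.
\end{equation}
The probability $\pi_K$ decreases as $K$ grows. Since $A$ is open, $K_j\downarrow K$ implies $\pi_{K_j}\uparrow\pi_K$. For the same reason, and by Fatou's lemma, $\Gamma\mapsto\Prob(\Gamma\subset A)$ is lower semicontinuous on the nonempty compact sets with the Hausdorff metric. We write $[s,t]$ for the line segment from $s$ to $t$.

\begin{lemma}\label{lem:ratio}
Let $I\subset\cT$ be finite, possibly empty, and let $s,t\in\cT$. Then, $P$-almost surely on $\{\pi_{I\cup[s,t]}>0\}$,
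\[
\frac{\widetilde\pi_{I\cup\{s\}}}{\pi_{I\cup\{s\}}}
=\frac{\widetilde\pi_{I\cup[s,t]}}{\pi_{I\cup[s,t]}}
=\frac{\widetilde\pi_{I\cup\{t\}}}{\pi_{I\cup\{t\}}}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:ratio}:}
For $r\in[0,1]$ put $K_r=I\cup[s,s+r(t-s)]$, $T_r=\pi_{K_r}$ and $\widetilde T_r=\widetilde\pi_{K_r}$. These processes are nonincreasing and right-continuous, with values in $[0,1]$. Use the filtration $(\cF_{K_r})$, without completion. Because the paths are continuous, the graph of the path over $K_r$ is an adapted process that is continuous in the Hausdorff metric. The processes $T$ and $\widetilde T$ are Borel functions of it, so they are predictable.

Integrals in this proof are over $(0,1]$ unless indicated. For every bounded predictable $H$,
\begin{equation}\label{eq:exit}
\E\int H\,dT=\widetilde\E\int H\,d\widetilde T.
\end{equation}
For $H=\one_E\one_{(a,b]}$ with $E\in\cF_{K_a}$, this follows from \eqref{eq:same} for $K_a$ and $K_b$. The monotone class theorem gives the general case.

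Fix such an $H$ and put $V_r=\int_{(0,r]}H\,d\widetilde T$. This process is bounded, and it is predictable because $\widetilde T$ is. Integration by parts gives
\[
\int T_-\,dV=T_1V_1-\int V\,dT,\qquad
\int\widetilde T_-\,dV=\widetilde T_1V_1-\int V\,d\widetilde T.
\]
By \eqref{eq:same} and \eqref{eq:exit}, the $P$-expectation of the first expression equals the $\widetilde P$-expectation of the second. Using \eqref{eq:exit} once more, now for $H\widetilde T_-$, we get
\[
\E\int HT_-\,d\widetilde T=\widetilde\E\int H\widetilde T_-\,d\widetilde T=\E\int H\widetilde T_-\,dT.
\]
Hence the bounded predictable process $\Lambda_r=\int_{(0,r]}(T_-\,d\widetilde T-\widetilde T_-\,dT)$ satisfies $\E\int H\,d\Lambda=0$ for all bounded predictable $H$. The choice $H=(\Lambda+\Lambda_-)\one_{(0,r]}$ gives $\E\Lambda_r^2=0$. By right-continuity, $\Lambda$ vanishes identically, $P$-almost surely.

On $\{T_1>0\}$ the quotient rule gives $d(\widetilde T/T)=d\Lambda/(TT_-)=0$. This is the first equality. Exchanging $s$ and $t$ gives the second. \qed

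\bigskip
\noindent\textbf{Proof of Theorems \ref{th:id} and \ref{th:gen}:}
Let $\cQ$ be a countable dense subset of $\cT$ that contains $t_1,\dots,t_m$ and is closed under rational convex combinations. For $I\subset\cQ$ with $1\le|I|\le m$, condition (P$_m$) and \eqref{eq:same} show that $P$ and $\widetilde P$ are equivalent on $\cF_I$. In particular, $\pi_I$ and $\widetilde\pi_I$ are almost surely positive under both laws, and
\begin{equation}\label{eq:lr}
d\widetilde P=R_I\,dP\quad\text{on }\cF_I,\qquad R_I=\pi_I/\widetilde\pi_I.
\end{equation}

\smallskip\noindent\textbf{I:} \emph{The ratios $R_I$ coincide.}
Discard a $P$-null set so that (P$_m$) holds, all these ratios lie in $(0,\infty)$, and Lemma \ref{lem:ratio} holds for all choices from $\cQ$. Fix a remaining path, a set $I\subset\cQ$ with $|I|\le m-1$, and $s,t\in\cQ$.

Every $z\in[s,t]$ has $\pi_{I\cup\{z\}}>0$. It therefore has a closed neighbourhood $K$ in $[s,t]$ with $\pi_{I\cup K}>0$. By compactness, $[s,t]$ can be divided into equal segments $K$ that all satisfy $\pi_{I\cup K}>0$. Their end points lie in $\cQ$. Applying the lemma to each of them gives $R_{I\cup\{s\}}=R_{I\cup\{t\}}$.

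So one point of a set can be moved without changing the ratio. Moving all points to $t_1$, one at a time, shows that every $R_I$ equals $R:=R_{\{t_1\}}$, $P$-almost surely. Exchanging the two models shows the same $\widetilde P$-almost surely. By \eqref{eq:lr}, $\E R=1$, and it remains to prove that $R=1$.

\smallskip\noindent\textbf{II:} \emph{Case {\rm(a)}.}
The set $D$ is open, so it is nonempty exactly when it meets $\cQ$. This happens almost surely in both models. Enumerate $\cQ$, let $\tau$ be its first point in $D$, and put $\zeta=R_{\{\tau\}}(X)$. Since $R_{\{t\}}$ depends only on the value at $t$, the variable $\zeta$ is a measurable function of the record. It thus has the same law in both models. By part I, it equals $R$ in both. Together with \eqref{eq:lr} this gives
\[
1=\E R=\widetilde\E R=\E R^2,
\]
so $R=1$ almost surely.

\smallskip\noindent\textbf{III:} \emph{Case {\rm(b)}.}
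Any given $t$ can be included in $\cQ$. So, for every $t$, the variable $R$ is almost surely equal to the function $R_{\{t\}}$ of $X(t)$. By (b) it is constant, and the constant is $\E R=1$. \qed

\subsection{Entry--Exit Estimators}
Constants $C$ depend only on $k,L,B$, and constants $C_0$ only on $k,L$. We take $B_0$ to exceed all the constants $C_0$ below by at least one. We write $a\preceq b$ for $a\le M^Cb$. Note that $M=n^{o(1)}$ and
\begin{equation}\label{eq:sizes}
\delta^2=n^{-1/2-1/(4k+6)},\qquad \dim\cV\le C(\log n)^kh^{-(k+1)}\preceq n\delta^2.
\end{equation}
Let $P$ denote the expectation over a new observation, with all estimated quantities held fixed. Let $\|\cdot\|_q$ be the $L^q(P)$ norm, and put
\[
\|v\|^2=P\Big[\int\dot v^2dr+v[1]^2\Big],\qquad \ell(v)=P\big[(g-\gamma)v[1]\big].
\]

We have $W\ge2$. If $\lip{v}\le C$, then $e^{|v[r]|}\le W^C$ and $|\dot v|\le CW$, and this applies to $\theta$ as well. Also $|g|\le W^{C_0}$, $|\gamma|\le C_0$ and $|\xi|\le(MW)^C$. The last bound allows us to assume that $n$ is large.

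By (A2) and Markov's inequality with $q=(\log M)/(4L)$,
\begin{equation}\label{eq:tail}
P[W^c\one\{W>M\}]\le e^{2Lc^2}\exp\{-(\log n)^{4/3}/(8L)\}\qquad(c\ge0).
\end{equation}
This is smaller than every power of $1/n$. In particular, $P[W^Cf]\preceq Pf+\delta^4$ whenever $0\le f\le(MW)^C$. Since $e^{-\theta[r]}\le W^C$, it follows for $\lip{v}\le C$ that
\begin{equation}\label{eq:norms}
P\int\dot v^2dr\preceq P\int U\dot v^2dr+\delta^4,\qquad PQ(v)\le\|v\|^2\preceq PQ(v)+\delta^4,
\end{equation}
and that
\begin{equation}\label{eq:l2}
\|Q(v)\|_2+\|W^Cv[1]\|_2+\Big\|W^C\!\int|\dot v|\,dr\Big\|_2+\Big\|\int|\dot v|\,|dU|\Big\|_2\preceq\|v\|+\delta^2.
\end{equation}
For the last term we used $(\int|\dot v||dU|)^2\le W\int\dot v^2|dU|$ and the intensity bound in (A2).

Next, there is a $\bar\theta\in\cV$ with
\begin{equation}\label{eq:approx}
\lip{\bar\theta}\le C_0,\qquad\|\bar\theta-\theta\|\le C\delta^2.
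\end{equation}
To construct it, multiply $\theta$ by $\chi(y/\log n)$, where $\chi$ is smooth, equals one on $[-1,1]^k$ and vanishes outside $[-2,2]^k$. As $\theta$ grows at most linearly, the derivatives of orders $1,\dots,k+3$ of the product are bounded by $C_0$. Extend the product slightly in $r$, keeping such bounds. A local spline quasi-interpolant $\theta_h$ approximates it and its gradient uniformly within $C_0h^{k+2}$ \citep[Ch.~12]{Sch07}. Take $\bar\theta=\theta_h$ in case (ii), and $\bar\theta(r,y)=\theta_h(r,y)-\theta_h(0,y)+\theta(0,0)$ in case (i). On $\{W\le M\}$ we have $\sup|Y|\le\log n$, so \eqref{eq:tail} gives \eqref{eq:approx}.

\begin{lemma}\label{lem:conc}
Let $a$ range over a subset of a ball of radius $n^2$ in a normed space of dimension at most $2\dim\cV$. Suppose that $|f_a|\le(MW)^C$, and that $|f_a-f_b|\le(MW)^C|a-b|^{1/7}$ for $|a-b|\le1$. Then, for $i=1,2$ and with probability at least $1-n^{-3}$,
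\[
|(P_i-P)f_a|\preceq\delta\|f_a\|_2+\delta^2\quad\text{for all }a.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:conc}:}
By \eqref{eq:tail} we may replace $f_a$ by $f_a\one\{W\le M\}$, which is bounded by $M^C$. Take an $n^{-14}$-net of the index set. By \eqref{eq:sizes}, the logarithm of its size can be taken to be $\preceq n\delta^2$. Bernstein's inequality and a union bound prove the claim on the net. Passing to the nearest point of the net changes the function by at most $M^Cn^{-2}$. \qed

\medskip
All families used below are indexed by $v\in2\Theta$, by the function $\varphi$ that defines $\psi\in\Psi$, or by both. They satisfy the conditions of the lemma because $a\mapsto\clip_M(a^{1/7})$ is bounded by $M$ and H\"older continuous of order $1/7$.

The next lemma is where the fundamental theorem of calculus makes the problem well-posed.

\begin{lemma}\label{lem:repr}
For all $v\in\cV$ we have $\Var(v[1])\le C_0P\int\dot v^2dr$. Moreover, there is a $\psi_0\in\Psi$, not depending on the sample, with
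\[
P\int U\psi_0^8\,dr\le C_0,\qquad\sup_{v\in2\Theta}\Big|\ell(v)-P\int U\psi_0\dot v\,dr\Big|\le C/n.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:repr}:}
Let $\E_0$ and $\E_1$ be the conditional expectations given $Y(0)$ and $Y(1)$, and put $\varrho=1-1/L$. We use $v[1]-v[0]=\int\dot v\,dr$. In case (i), $v[0]$ is constant and the variance bound is immediate. In case (ii) it follows from
\[
P(v[1]-v[0])^2\ge\Var(v[1])-\Var(\E_0v[1])\ge(1-\varrho^2)\Var(v[1]).
\]

We next find a function $G$ of $Y$ with $\|G\|_q\le e^{C_0q}$ for all $q\ge2$ and
\begin{equation}\label{eq:G}
\ell(v)=P\Big[G\int\dot v\,dr\Big]\quad\text{for all }v\in\cV.
\end{equation}
In case (i) take $G=g-\gamma$. In case (ii) consider the operator $f\mapsto(\E_1\E_0)^j(f-Pf)$ on functions of $Y(1)$. Its norm is at most $\varrho^{2j}$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, it is at most $2\varrho^{4j/q}$ on $L^q$. So $f=\sum_{j\ge0}(\E_1\E_0)^j(g-\gamma)$ satisfies $\|f\|_q\le C_0q\|g\|_q$. Put $G=f-\E_0f$. Then $\E_0G=0$ and $\E_1G=g-\gamma$, which gives \eqref{eq:G}.

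Put $\psi_*=\clip_M(Ge^{-\theta[r]})$. The variable $\sup_r|G|e^{-\theta[r]}$ has $L^q$ norm at most $e^{C_0q}$, so it obeys a tail bound like \eqref{eq:tail}. Hence
\[
P\int U\psi_*^8\,dr\le C_0,\qquad\sup_{v\in2\Theta}\Big|\ell(v)-P\int U\psi_*\dot v\,dr\Big|\le C/n.
\]

The function $\psi_*$ depends on hidden values. We replace it by an element of $\Psi$ using convex duality. Let $\rho(a)=\max_{|b|\le M}(ab-b^8/8)$. The maximum is attained at $\rho'(a)=\clip_M(a^{1/7})$. On $\cV$ consider the convex function
\[
\Phi(\varphi)=P\int U\{\rho(\dot\varphi)-\psi_*\dot\varphi\}\,dr+\lip{\varphi}/n.
\]
We have $\Phi(0)=0$ and $\rho(a)-\psi_*a\ge-\psi_*^8/8$. So $\Phi$ has a minimizer $\varphi_0$, and $\lip{\varphi_0}\le C_0n\le n^2$. Put $\psi_0=\rho'(\dot\varphi_0)\in\Psi$. The one-sided derivatives of $\Phi$ at $\varphi_0$ in the directions $\pm v$ and $-\varphi_0$ are nonnegative. This gives
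\[
\Big|P\int U(\psi_0-\psi_*)\dot v\,dr\Big|\le\lip{v}/n,\qquad P\int U(\psi_*-\psi_0)\dot\varphi_0\,dr\ge0.
\]
The first inequality yields the required approximation of $\ell$. By the definition of $\rho$, we have $\psi_0^8/8\le\psi_*^8/8-(\psi_*-\psi_0)\dot\varphi_0$ pointwise. The second inequality therefore yields $P\int U\psi_0^8dr\le P\int U\psi_*^8dr$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:rate}:}
We use Lemma \ref{lem:conc} a bounded number of times, first on the first subsample and then, conditionally, on the second. Parts I--III hold on the resulting event, which has probability at least $1-Cn^{-3}$.

\smallskip\noindent\textbf{I:} \emph{The pilot estimator.}
Put $u=\widehat\theta-\bar\theta\in2\Theta$ and $\epsilon(v)=\int\dot v\,(dU-U\dot{\bar\theta}\,dr)$. Comparing the first criterion at $\widehat\theta$ and at $\bar\theta$ gives
\[
P_1\int U\dot u^2dr+(P_1\widehat w-1)^2\le2P_1\epsilon(u)+(P_1w_{\bar\theta}-1)^2.
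\]
By \eqref{eq:key} and \eqref{eq:approx}, $|P\epsilon(u)|\le C\delta^2\|u\|$. Since $Pw_\theta=1$, we also have $|Pw_{\bar\theta}-1|\le C\delta^2$. Lemma \ref{lem:conc}, \eqref{eq:l2} and \eqref{eq:norms} now give
\[
P\int\dot u^2dr+(P\widehat w-1)^2\preceq\delta\|u\|+\delta^2.
\]
By Lemma \ref{lem:repr}, $\Var(u[1])$ obeys the same bound. Let $c=P(u[1])$, so that $|c|\le C$, and let $\Delta=(\widehat\theta-\theta)[1]$. Then $P\widehat w=Pe^{-\Delta}$, and
\[
|P\widehat w-e^{-c}|\le P[W^C|\Delta-c|]\le C\{\Var(u[1])^{1/2}+\delta^2\}.
\]
Hence $c^2\le C(e^{-c}-1)^2\preceq\delta\|u\|+\delta^2$. Altogether $\|u\|^2\preceq\delta\|u\|+\delta^2$, which means $\|u\|\preceq\delta$. Since $P[\widehat wg]=P[e^{-\Delta}g]$, another use of Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:pilot}
\|u\|+\|\Delta\|_2+|\widetilde\gamma-\gamma|\preceq\delta.
\end{equation}

\smallskip\noindent\textbf{II:} \emph{The balancing step.}
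Put $\widehat\ell(v)=P_2[\widehat w(g-\widetilde\gamma)v[1]]$. Its conditional expectation is $P[e^{-\Delta}(g-\widetilde\gamma)v[1]]$. By \eqref{eq:pilot}, this differs from $\ell(v)$ by an amount $\preceq\delta\|v\|$. Lemma \ref{lem:conc} and \eqref{eq:l2} give, uniformly over $v\in2\Theta$ and $\psi\in\Psi$,
\begin{gather}
|\widehat\ell(v)-\ell(v)|+\Big|(P_2-P)\int U\psi\dot v\,dr\Big|+|(P_2-P)Q(v)|\preceq\delta(\|v\|+\delta),\label{eq:unif}\\
\Big|(P_2-P)\int U\psi^8dr\Big|\le M^C\delta\le1.\label{eq:eight}
\end{gather}
From \eqref{eq:unif} and \eqref{eq:norms} we obtain
\[
\|v\|+\delta\preceq\{P_2Q(v)\}^{1/2}+\delta\preceq\|v\|+\delta.
\]
By \eqref{eq:eight}, the function $\psi_0$ of Lemma \ref{lem:repr} satisfies the constraint in Definition \ref{def:est}. By \eqref{eq:unif}, $\Imb(\psi_0)\preceq\delta$. Therefore $\Imb(\widehat\psi)\preceq\delta$. Take $v=u$, and use \eqref{eq:pilot}--\eqref{eq:eight} again to get
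\begin{equation}\label{eq:bal}
\Big|\ell(u)-P\int U\widehat\psi\,\dot u\,dr\Big|\preceq\delta^2,\qquad P\int U\widehat\psi^8dr\le B+1.
\end{equation}

\smallskip\noindent\textbf{III:} \emph{Bias and moments.}
By \eqref{eq:key},
\[
P\xi=\widetilde\gamma+P[e^{-\Delta}(g-\widetilde\gamma)]+P\int U\widehat\psi\,(\dot{\widehat\theta}-\dot\theta)\,dr.
\]
Since $|e^{-\Delta}-1+\Delta|\le W^C\Delta^2$, the bound \eqref{eq:pilot} shows that the first two terms add up to $\gamma-\ell(\widehat\theta-\theta)$, with an error $\preceq\delta^2$. By \eqref{eq:approx} and $|\widehat\psi|\le M$, replacing $\widehat\theta-\theta$ by $u$, both in $\ell$ and in the third term, causes another error $\preceq\delta^2$. So \eqref{eq:bal} and \eqref{eq:sizes} give
\begin{equation}\label{eq:bias}
|P\xi-\gamma|\le M^C\delta^2\le n^{-1/2-1/(4k+7)}.
\end{equation}

The third moment of $\xi$ is bounded without any factor $M$. Indeed, by (A2) and \eqref{eq:bal},
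\[
P\int\widehat\psi^4|dU|\le P\Big[W\int\widehat\psi^4dr\Big]
\le\Big(P\int W^2e^{-\theta[r]}dr\Big)^{1/2}\Big(P\int U\widehat\psi^8dr\Big)^{1/2}\le C.
\]
H\"older's inequality then gives
\[
P\Big|\int\widehat\psi\,dU\Big|^3\le(PN^9)^{1/4}\Big(P\int\widehat\psi^4|dU|\Big)^{3/4}\le C.
\]
The other terms of $\xi$ are bounded by $W^C\{1+(\int U\widehat\psi^8dr)^{1/8}\}$. Hence $P|\xi|^3\le C$.

\smallskip\noindent\textbf{IV:} \emph{Conclusion.}
Given the first two subsamples, $\widehat\gamma$ is an average of $n$ i.i.d.\ copies of $\xi$. On the event above, part III bounds its conditional mean squared error by $C/n$. The complement contributes at most $M^Cn^{-3}$. This proves the risk bound.

For the interval, stay on the same event and let $s^2$ be the conditional variance of $\xi$. As $P|\xi|^3\le C$, the von Bahr--Esseen inequality bounds the conditional expectation of $|\widehat s^{\,2}-s^2|$ by $Cn^{-1/3}$. So $\widehat s-s=o_P(1/\log n)$ uniformly. In view of \eqref{eq:bias}, it suffices to show that
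\[
\sqrt n\,|P_3\xi-P\xi|\le zs+1/(2\log n)
\]
has conditional probability at least $1-\alpha-o(1)$, uniformly. If $s\ge(\log n)^{-2}$, this follows from the Berry--Esseen theorem, whose error is at most $C(\log n)^6/\sqrt n$. If $s<(\log n)^{-2}$, it follows from Chebyshev's inequality. \qed

\subsection{The Order Statistic Algorithm}
\noindent\textbf{Proof of Theorem \ref{th:rank}:}
By (B3) and independence, almost surely no two curves switch at the same time, and no switch occurs at rank zero. The counter $\kappa$ then stays between zero and the number of visible curves, so the algorithm is well defined. Let $P_n$ be the sample average, and put
\[
\nu(t,a)=\E[O(t)\one\{Z(t)\le a\}],\qquad a\in[0,1].
\]
The rank $Z(t)$ is uniformly distributed. By (B1), $|a-a'|/L\le|\nu(t,a)-\nu(t,a')|\le|a-a'|$.

\smallskip\noindent\textbf{I:} \emph{The population balance.}
For continuously differentiable $\phi$, the expectation $\E\phi(Z(t))$ does not depend on $t$. Differentiation, justified by (B2), gives $\E[\phi'(Z(t))Z'(t)]=0$. Thus $\E[Z'(t)\mid Z(t)]=0$. For almost every $t$, (S) and (B2) show that $\E[O(t)\mid X]$ is a function of $Z(t)$. Hence $\E[O(t)\phi'(Z(t))Z'(t)]=0$. The fundamental theorem of calculus, applied to each visible fragment, gives
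\[
O(t)\phi(Z(t))=\phi(Z(0))+\int_0^tO\,\phi'(Z)Z'\,ds+\int_{(0,t]}\phi(Z)\,dO.
\]
Take expectations and let $\phi$ tend boundedly to $\one_{[0,a]}$. This yields
\begin{equation}\label{eq:balance}
\nu(t,a)=a+\E\int_{(0,t]}\one\{Z(s)\le a\}\,dO(s).
\end{equation}

\smallskip\noindent\textbf{II:} \emph{The sampling error.}
Let $\varepsilon$ be the supremum of $|P_nf-\E f|$ over the functions $O(t)\one\{Z(t)\le a\}$, and over the integrals of $\one\{(s,Z(s))\in E\}$ with respect to $dO$ and to $|dO|$, where $E$ is an axis-parallel rectangle. We claim that $\E\varepsilon\le C/\sqrt n$.

Divide the square of pairs $(t,a)$ into cells of side $b\le1$. On the cell with lower left corner $(t,a)$, the functions of the first kind all agree, unless $O$ switches in $[t,t+b]$, or $\sup|Z'|>b^{-1/2}$, or $|Z(t)-a|\le2\sqrt b$. These events have total probability at most $C\sqrt b$.

For the integrals, by inclusion--exclusion and monotone limits, it suffices to treat the numbers of entries and of exits in $(0,t]\times[0,a]$. These counts are monotone in $t$ and $a$. Their oscillation $\omega$ over a cell satisfies $\omega\le N$ and $\E\omega\le2Lb$. So $\E\omega^2\le(\E N^3\,\E\omega)^{1/2}\le C\sqrt b$.

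All these classes therefore have polynomial $L^2$ bracketing numbers and the envelope $1+N$. The bracketing maximal inequality bounds $\sqrt n\,\E\sup_f|P_nf-\E f|$ by a constant times the bracketing entropy integral \citep[Corollary 19.35]{vdV98}. This proves the claim.

\smallskip\noindent\textbf{III:} \emph{Stability.}
Fix $j$, and put $a=j/n$ and $z(t)=F(t,q_j(t))$. Then $z(t)$ is the $\kappa(t)$-th smallest visible rank, or zero if $\kappa(t)=0$. Since $\nu(t,\cdot)$ is continuous, $|\nu(t,z(t))-\kappa(t)/n|\le\varepsilon$. By construction,
\[
\kappa(t)/n=a+P_n\int_{(0,t]}\one\{Z(s)\le z(s-)\}\,dO(s).
\]
Subtracting \eqref{eq:balance} gives
\[
|z(t)-a|/L\le2\varepsilon+P_n\int_{(0,t]}\one\{|Z(s)-a|\le|z(s-)-a|\}\,|dO|(s).
\]
Let $J=\lceil4L^2\rceil$ and $\eta_l=\sup_{t\le l/J}|z(t)-a|$ for $l=1,\dots,J$. The switches counted during the time interval $((i-1)/J,i/J]$ lie in a rectangle of area at most $2\eta_i/J$. They contribute at most $2L\eta_i/J+\varepsilon$, because $\varepsilon$ is a supremum over all rectangles. Hence
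\[
\eta_l\le L(J+2)\varepsilon+\tfrac12\sum_{i\le l}\eta_i,
\quad\text{that is,}\quad
\eta_l\le2L(J+2)\varepsilon+\sum_{i<l}\eta_i.
\]
By induction, $\eta_J\le\eta:=2^JL(J+2)\varepsilon$, simultaneously for all $j$.

It follows that $q_j(t)\le x$ if $j/n<F(t,x)-\eta$, and that $q_j(t)>x$ if $j/n>F(t,x)+\eta$. Therefore $\sup|\widehat F-F|\le\eta+1/n$, and part II gives the first assertion. The second follows from $\mu(t)=b-\int_a^bF(t,x)dx$, with $a$ and $b$ as in the theorem. \qed

\end{document}
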